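# Noise-adding Methods of Saliency Map from Taylor's Theorem in One Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

Seo et al. (2018) expanded SmoothGrad and VarGrad in higher-order partial derivatives of the score function. We derive both expansions by a short argument. First, their SmoothGrad theorem, with the same remainder and the same bound, follows from the one-variable Taylor formula in the amplitude of the noise. Second, the VarGrad expansion follows from it by one triangle inequality. The published VarGrad theorem omits covariance terms and is false as printed. We give counterexamples and prove the corrected statement for every order.

## 1. Introduction

SmoothGrad (Smilkov et al., 2017) and VarGrad (Adebayo et al., 2018a) explain a prediction by the mean and the variance of saliency maps taken at noisy copies of the input. Seo et al. (2018) wrote each of them as a finite series in derivatives at the clean input, plus a bounded remainder. Their proofs expand every sample in $d$ variables and sort the terms by parity. For VarGrad they go on to treat six families of variances and covariances separately.

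Two observations remove this bookkeeping. Once the samples are fixed, SmoothGrad is a function of one real variable, the factor by which all the noise is scaled, so the average can be expanded directly. Moreover, the square root of VarGrad is a Euclidean distance, so an error in the saliency values passes to it without any expansion into covariances.

This paper provides the following:

- A short proof of Theorem 1 of Seo et al. at full strength. It includes their assertion that one intermediate parameter $\eta$ serves all samples, which a sample-by-sample expansion does not justify.
- A proof in a few lines of a corrected form of their Theorem 2, with no parity condition on the order.
- Counterexamples showing that the correction is necessary.

## 2. Notation

Let $S_c:\mathbb R^d\to\mathbb R$ be the score of class $c$, and let $M_c=\nabla S_c$. Like the proofs of Seo et al., we work with real-valued functions: $f$ is any one coordinate of $M_c$, and all statements refer to that coordinate. We use only that $f\in C^{l+1}$ on a closed ball $\mathbb B$.

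For a multi-index $s=(s_1,\dots,s_d)$, the symbols $|s|$, $s!$, $z^s$ and $D^s$ have their usual meanings. We call $s$ *even* if all its entries are even. For a fixed input $x\in\mathbb B$ and order $l\ge0$, put

$$
a_s=\frac{D^sf(x)}{s!},\qquad
P(z)=\sum_{|s|\le l}a_sz^s,\qquad
w(z)=\sum_{|s|=l+1}\frac{|z^s|}{s!},\qquad
C=\max_{|s|=l+1,\ y\in\mathbb B}|D^sf(y)|.
$$

The vectors $Z,\epsilon_1,\epsilon_2,\dots$ are independent with law $\mathcal N(0,\sigma^2I_d)$, where $\sigma>0$. We write

$$
\langle h\rangle=\langle h(\epsilon)\rangle=\frac1n\sum_{k=1}^nh(\epsilon_k),\qquad
\mu_s=\mathbb E Z^s,\qquad \nu_s=\mathbb E|Z^s|.
$$

Seo et al. write $\approx$ and $\lessapprox$ when sample moments are replaced by expectations for large $n$. Our statements display the error of this replacement.

## 3. Related Works

### 3.1 Previous Works on Noise and Expansion

**Analysis of Noise-adding Methods.** The closest work is Seo et al. (2018), and we know of no other proof of their statements. Their conclusion on VarGrad is quoted by Adebayo et al. (2018b). Wang et al. (2020) and Zhou et al. (2024) describe the large-sample limit of SmoothGrad as a Gaussian convolution. Goh et al. (2020) connect SmoothGrad to Integrated Gradients through a first-order expansion.

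**Variance under Gaussian Noise.** Approximating a variance by that of a Taylor polynomial is the classical delta method. Novello et al. (2021) carry out the second-order Gaussian computation. Houdré and Kagan (1995) and Chatterjee (2009, Theorem 3.11) give expansions to all orders, in terms of Gaussian averages involving the derivatives rather than their values at one point.

**Origin of the Tools.** Restriction to a line is the textbook route to the multivariate Taylor formula (Rudin, 1976, Chapter 9, Exercise 30). We apply that device to the whole sample average. The description of a standard deviation as a distance is also classical. We claim neither idea as new.

### 3.2 Brief Reviews on the Published Statements

**SmoothGrad.** The method computes

$$
\hat M_c(x)=\langle f(x+\epsilon)\rangle. \tag{1}
$$

Theorem 1 of Seo et al. is the case $l\ge2$ of our Theorem 1, with $\delta_n$ and $\delta_n'$ absorbed into $\approx$ and $\lessapprox$.

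**VarGrad.** The method computes

$$
\widetilde M_c(x)=\langle f(x+\epsilon)^2\rangle-\langle f(x+\epsilon)\rangle^2. \tag{2}
$$

The quantity $\Upsilon(s,\sigma)$ of Seo et al. equals $\mu_{2s}$. With its three sums merged, their Theorem 2 asserts for even $l$ that

$$
\widetilde M_c(x)\approx V_{\rm diag}+R_1+2R_2+2R_3,\qquad
V_{\rm diag}=\sum_{1\le|s|\le l}a_s^2(\mu_{2s}-\mu_s^2). \tag{3}
$$

Their Appendix D gives bounds $|R_i|\lessapprox B_i$, where

$$
B_1=C^2\sum_{|s|=l+1}\frac{\mu_{2s}}{(s!)^2},\qquad
B_2+B_3=C\sum_{1\le|\alpha|\le l}|a_\alpha|\sqrt{\mu_{2\alpha}-\mu_\alpha^2}\ \sum_{|\beta|=l+1}\frac{\sqrt{\mu_{2\beta}}}{\beta!}. \tag{4}
$$

## 4. Rethinking Noise with One Variable

### 4.1 Motivation

Multiply every noise vector by the same $t\in[0,1]$ and set

$$
g(t)=\langle f(x+t\epsilon)\rangle .
$$

Then $g(0)$ is the saliency map and $g(1)$ is SmoothGrad. Comparing them is a problem in one variable, whatever $d$ and $n$ may be. Its solution says that $f(x+\cdot)$ can be replaced by $P$ at cost $Cw$. Both theorems below express this replacement, one for the mean and one for the standard deviation.

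### 4.2 SmoothGrad Is a Taylor Expansion in the Noise Amplitude

**Theorem 1.** *Let $l\ge0$ and $n\ge1$. Let $S_c$ be $C^{l+2}$ on a closed ball $\mathbb B$ containing $x,x+\epsilon_1,\dots,x+\epsilon_n$. Then there is one $\eta\in(0,1)$ such that*

$$
\hat M_c(x)=f(x)+\sum_{\substack{2\le|s|\le l\\ s\text{ even}}}\frac{D^sf(x)}{s!}\prod_{m=1}^d\frac{s_m!\,\sigma^{s_m}}{2^{s_m/2}(s_m/2)!}+R+\delta_n, \tag{5}
$$

*where*

$$
R=\frac1n\sum_{k=1}^n\sum_{|s|=l+1}\frac{D^sf(x+\eta\epsilon_k)}{s!}\,\epsilon_k^s, \tag{6}
$$

$$
|R|\le(1+\delta_n')\sum_{|s|=l+1}\frac C{s!}\prod_{m=1}^d\frac{2^{s_m/2}\sigma^{s_m}}{\sqrt\pi}\,\Gamma\!\left(\frac{s_m+1}2\right). \tag{7}
$$

*The sampling errors $\delta_n=\langle P\rangle-\mathbb EP(Z)$ and $\delta_n'=\langle w\rangle/\mathbb Ew(Z)-1$ do not depend on $\mathbb B$, and they tend to $0$ almost surely as $n\to\infty$.*

*Proof.* Given in Appendix C.

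### 4.3 VarGrad Follows by the Triangle Inequality

**Theorem 2.** *Under the hypotheses of Theorem 1, let $V_n=\langle P^2\rangle-\langle P\rangle^2$ and $W_n=\langle w^2\rangle$. Then*

$$
\left|\sqrt{\widetilde M_c(x)}-\sqrt{V_n}\right|\le C\sqrt{W_n}, \tag{8}
$$

*and consequently*

$$
\left|\widetilde M_c(x)-V_n\right|\le2C\sqrt{V_nW_n}+C^2W_n. \tag{9}
$$

*Almost surely, $V_n\to V$ and $W_n\to W$, where*

$$
V=\sum_{1\le|\alpha|,|\beta|\le l}a_\alpha a_\beta\,(\mu_{\alpha+\beta}-\mu_\alpha\mu_\beta),\qquad
W=\sum_{|\alpha|=|\beta|=l+1}\frac{\nu_{\alpha+\beta}}{\alpha!\,\beta!}. \tag{10}
$$

*The moments are given explicitly in Appendix B. The gradient value $a_0=f(x)$ occurs in neither the series nor the bound.*

*Proof.* Given in Appendix D.

### 4.4 The Off-diagonal Terms Cannot Be Dropped

**Proposition 3.** *The published statement (3)–(4) fails for every even $l\ge4$ in every dimension. It also fails for $l=d=2$.*

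*Proof.* Given in Appendix E.

**Table 1.** What the two arguments use.

| | Seo et al. (2018) | This paper |
|---|---|---|
| Taylor's theorem | $d$ variables, for each sample | one variable, for the average |
| Common $\eta$ | asserted | proved |
| Auxiliary statements | four lemmata and a corollary | Gaussian moments only |
| Sums split by parity | in both proofs | in neither |
| VarGrad estimate | six families of terms | one triangle inequality |
| Orders covered | $l\ge2$ (SmoothGrad), even $l$ (VarGrad) | all $l\ge0$ |

## 5. Discussions

### 5.1 Observation on the Theorems

**SmoothGrad.** Since $\mu_{2\gamma}/(2\gamma)!=(\sigma^2/2)^{|\gamma|}/\gamma!$, the multinomial theorem turns the deterministic part of (5) into

$$
\sum_{p=0}^{\lfloor l/2\rfloor}\frac1{p!}\left(\frac{\sigma^2}2\Delta\right)^pf(x).
$$

This is the familiar truncated expansion of Gaussian convolution. Seo et al. interpret their theorem as showing that SmoothGrad does not smooth the gradient. That interpretation is not part of the theorem, and we do not adopt it. For example, if $f(y)=\cos(\xi\cdot y)$, then SmoothGrad tends to $e^{-\sigma^2\|\xi\|^2/2}f(x)$, so high frequencies are damped.

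**VarGrad.** Independence of the gradient holds exactly in the following sense. Adding a linear function to $S_c$ gives its gradient at $x$ any prescribed value. This only adds a constant to $f$, which leaves (2) unchanged for every $n$.

### 5.2 Comparison with the Published VarGrad Formula

**The Series.** $V_{\rm diag}$ is the part of $V$ with $\alpha=\beta$. The remaining terms are lost in Appendix D of Seo et al., which keeps the covariances between the odd, even and remainder groups but omits those within each group.

For $l\le2$, distinct monomials are uncorrelated, so $V=V_{\rm diag}$. For $l\ge3$, the lowest omitted pairs are $\{e_i,\ e_i+2e_j\}$, where $e_i$ is the $i$th unit multi-index. They give

$$
V-V_{\rm diag}=\sigma^4\,\nabla f(x)\cdot\nabla\Delta f(x)+O(\sigma^6).
$$

The published series can therefore be kept at the price of adding $|V-V_{\rm diag}|$ to our bound.

**The Remainder.** $B_1$ is likewise the diagonal part of $C^2W$. The triangle inequality in $L^2$ gives

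$$
\sqrt V\le\sum_{1\le|\alpha|\le l}|a_\alpha|\sqrt{\mu_{2\alpha}-\mu_\alpha^2},\qquad
\sqrt W\le\sum_{|\beta|=l+1}\frac{\sqrt{\mu_{2\beta}}}{\beta!},
$$

so $C\sqrt{VW}\le B_2+B_3$. Apart from the restored off-diagonal terms, our limiting bound is thus at most the published total $B_1+2B_2+2B_3$. For $d=1$ and $l=2$ nothing needs restoring, and we recover the published series within the published total bound.

### 5.3 Scope of the Ball Hypothesis

Gaussian samples eventually leave any fixed ball, so a purely asymptotic statement about one ball would be empty. For this reason (5)–(9) are exact at each finite $n$, with explicit sampling errors that do not involve $\mathbb B$. For instance, $\mathbb E\delta_n^2=V/n$. The ball may be fixed beforehand, in which case the statements hold whenever the samples lie in it. It may also be chosen after sampling, among the balls on which $S_c$ is $C^{l+2}$.

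## 6. Conclusions

The SmoothGrad theorem of Seo et al. follows in full from the one-variable Taylor formula, the law of large numbers and one Gaussian integral. Their VarGrad theorem cannot be proved as printed. Its corrected form needs only one further triangle inequality, and it still contains no term in the gradient at the input.

## References

Adebayo, J., Gilmer, J., Goodfellow, I., and Kim, B. Local explanation methods for deep neural networks lack sensitivity to parameter values. ICLR Workshop, 2018a.

Adebayo, J., Gilmer, J., Muelly, M., Goodfellow, I., Hardt, M., and Kim, B. Sanity checks for saliency maps. arXiv:1810.03292, 2018b.

Chatterjee, S. Disorder chaos and multiple valleys in spin glasses. arXiv:0907.3381, 2009.

Goh, G. S. W., Lapuschkin, S., Weber, L., Samek, W., and Binder, A. Understanding Integrated Gradients with SmoothTaylor for deep neural network attribution. arXiv:2004.10484, 2020.

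Houdré, C. and Kagan, A. Variance inequalities for functions of Gaussian variables. *Journal of Theoretical Probability*, 8, 1995.

Novello, P., Poëtte, G., Lugato, D., and Congedo, P. Leveraging local variation in data: sampling and weighting schemes for supervised deep learning. arXiv:2101.07561, 2021.

Rudin, W. *Principles of Mathematical Analysis*, 3rd edition. McGraw-Hill, 1976.

Seo, J., Choe, J., Koo, J., Jeon, S., Kim, B., and Jeon, T. Noise-adding methods of saliency map as series of higher order partial derivative. arXiv:1806.03000, 2018.

Smilkov, D., Thorat, N., Kim, B., Viégas, F., and Wattenberg, M. SmoothGrad: removing noise by adding noise. arXiv:1706.03825, 2017.

Wang, Z., Wang, H., Ramkumar, S., Fredrikson, M., Mardziel, P., and Datta, A. Smoothed geometry for robust attribution. arXiv:2006.06643, 2020.

Zhou, L., Shi, X., Ma, C., and Wang, Z. Axiomatization of gradient smoothing in neural networks. arXiv:2407.00371, 2024.

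# Appendix

## A. Notation Table

| Symbol | Meaning |
|---|---|
| $f$ | one coordinate of the saliency map |
| $P$ | Taylor polynomial of $f(x+\cdot)$ of order $l$, with coefficients $a_s$ |
| $Cw$ | pointwise bound on the Taylor error |
| $\langle\cdot\rangle$ | average over the $n$ noise samples |
| $\mu_s,\ \nu_s$ | signed and absolute moments of $Z$ |

## B. Preliminaries

The proofs quote two textbook theorems.

- **Taylor's theorem** (Rudin, 1976, Theorem 5.15). If $g\in C^{l+1}[0,1]$ is real-valued, then $g(1)=\sum_{j=0}^lg^{(j)}(0)/j!+g^{(l+1)}(\eta)/(l+1)!$ for some $\eta\in(0,1)$.
- **The strong law of large numbers.** If $\mathbb E|h(Z)|<\infty$, then $\langle h\rangle\to\mathbb Eh(Z)$ almost surely.

We also need the classical Gaussian moments. For an integer $j\ge0$, the substitution $u=z^2/(2\sigma^2)$ gives

$$
\mathbb E|Z_1|^j=\frac2{\sigma\sqrt{2\pi}}\int_0^\infty z^je^{-z^2/(2\sigma^2)}\,dz=\frac{2^{j/2}\sigma^j}{\sqrt\pi}\,\Gamma\!\left(\frac{j+1}2\right).
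$$

The signed moment equals this for even $j$ and vanishes by symmetry for odd $j$. Multiplying over the independent coordinates, and using $\Gamma(p+\frac12)=\sqrt\pi\,(2p)!/(4^pp!)$, we get

$$
\nu_s=\prod_{m=1}^d\frac{2^{s_m/2}\sigma^{s_m}}{\sqrt\pi}\,\Gamma\!\left(\frac{s_m+1}2\right),\qquad
\mu_s=\begin{cases}\displaystyle\prod_{m=1}^d\frac{s_m!\,\sigma^{s_m}}{2^{s_m/2}(s_m/2)!}&\text{if $s$ is even},\\[2mm] 0&\text{otherwise}.\end{cases} \tag{11}
$$

## C. Proof of Theorem 1

Since $\mathbb B$ is convex, $g(t)=\langle f(x+t\epsilon)\rangle$ is $C^{l+1}$ on $[0,1]$. For $j\le l+1$, the chain rule and the multinomial theorem give

$$
\frac{g^{(j)}(t)}{j!}=\sum_{|s|=j}\frac{\langle D^sf(x+t\epsilon)\,\epsilon^s\rangle}{s!}.
$$

Taylor's theorem for $g$ therefore reads

$$
\hat M_c(x)=g(1)=\langle P\rangle+R,\qquad |R|\le C\langle w\rangle, \tag{12}
$$

where $R=g^{(l+1)}(\eta)/(l+1)!$ is exactly (6). By the strong law, almost surely

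$$
\langle P\rangle\to\mathbb EP(Z)=\sum_{|s|\le l}a_s\mu_s,\qquad
\langle w\rangle\to\mathbb Ew(Z)=\sum_{|s|=l+1}\frac{\nu_s}{s!}>0.
$$

Thus $\delta_n,\delta_n'\to0$, and with the values (11), formula (12) becomes (5) and (7). ∎

## D. Proof of Theorem 2

Put $F(z)=f(x+z)$. Formula (12), applied to the single sample $\epsilon_k$, gives $|F(\epsilon_k)-P(\epsilon_k)|\le Cw(\epsilon_k)$.

For any $h$ we have $\langle h^2\rangle-\langle h\rangle^2=\min_{b\in\mathbb R}\langle(h-b)^2\rangle$. Hence $\sqrt{\widetilde M_c(x)}$ and $\sqrt{V_n}$ are the distances from $F$ and from $P$ to the constants, in the Euclidean norm $\langle h^2\rangle^{1/2}$ on sample values. By the triangle inequality, they differ by at most

$$
\langle(F-P)^2\rangle^{1/2}\le C\sqrt{W_n}.
$$

This is (8). It implies (9), because $|u^2-v^2|\le2v|u-v|+|u-v|^2$ for $v\ge0$.

The strong law gives $V_n\to\operatorname{Var}P(Z)$ and $W_n\to\mathbb E\,w(Z)^2$. By bilinearity these are the sums in (10), since the constant $a_0$ does not contribute to a variance. ∎

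## E. Proof of Proposition 3

Take $x=0$. In both examples $f=\partial_1Q$ for a polynomial score $Q$, and $C$ is the same for every ball. Any ball containing $0$ and the samples may therefore be used.

**Even $l\ge4$.** Let $f(y)=y_1+y_1^3$. Then $C=0$, so all the bounds in (4) vanish and (3) predicts $\sigma^2+15\sigma^6$. However,

$$
\widetilde M_c(0)\to\operatorname{Var}(Z_1+Z_1^3)=\sigma^2+6\sigma^4+15\sigma^6 .
$$

**$l=d=2$.** Let $f(y)=(y_1+y_2)^3$. Then $P=0$ and $C=6$, so $V_{\rm diag}=B_2=B_3=0$. Statement (3)–(4) thus bounds VarGrad by

$$
B_1=36\left(2\cdot\frac{15}{36}+2\cdot\frac34\right)\sigma^6=84\sigma^6 .
$$

However, $Z_1+Z_2\sim\mathcal N(0,2\sigma^2)$, so $\widetilde M_c(0)\to15(2\sigma^2)^3=120\sigma^6$.

Both failures persist if one fixes a ball centred at $0$ and conditions the noise to lie in it. By the Gaussian tail bound, conditioning changes each moment by $O(\sigma^N)$ for every $N$ as $\sigma\to0$, whereas the discrepancies are $6\sigma^4$ and $36\sigma^6$.

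They also persist if the score must be a softmax output. On that ball, $S_c=\frac12+\kappa Q$ takes values in $(0,1)$ for small $\kappa>0$, so it is a two-class softmax output. This change multiplies all the compared quantities by $\kappa^2$. ∎
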